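# Hidden Convexity in Constrained Stochastic Multi-Objective Secure Beamforming: A Gaussian Minkowski Inequality down to $p=0$

Claude

*Autonomous unpublished manuscript*

## Abstract

The main application in *Constrained Stochastic Multi-Objective Optimization* (CSMOO) maximizes several users' rates under constraints on the expected leakage $\mathbb E\log(1+\|Hw\|^2)$. It is handled there by a nonconvex method aimed at Fritz John points. This paper asks whether the feasible set is nonconvex at all. Firstly, we prove that Minkowski's inequality holds for jointly proper complex Gaussian vectors, with arbitrary means and covariances, for every exponent $p\ge0$. It fails for every $p<0$. The case $p=0$ shows that the leakage constraint defines a convex set for every correlated Rician eavesdropper with any number of antennas. Secondly, we deduce that, when the users' channels are known, every feasible Fritz John point with positive rates is globally weakly Pareto optimal. We also obtain one explicit penalty weight that is exact for all preferences and channels. For the CSMOO testbed, where the users' channels are also noisy, bisection over convex problems gives feasible beamformers within $0.036$ bit of weak Pareto optimality.

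## 1 Introduction

Expectation constraints with nonconvex integrands are usually treated by successive convex approximation, which leads to stationary points. The CSMOO paper (Anonymous), called *the source* below, follows this route for several objectives. It combines Tchebycheff scalarization, moving-average estimators and a penalty reformulation, and applies them to secure beamforming. Its Theorem 2 gives no value for the penalty weight. Its Theorem 3 asserts weak Pareto optimality, while the proof derives the Fritz John (FJ) condition, which in general is only necessary. This leaves open whether the computed beamformers can be far from the true Pareto front.

The obstacle is the leakage $C(w)=\mathbb E\log(1+\|Hw\|^2)$. It grows logarithmically, so it is not convex in $w$. It is concave in $ww^*$, so semidefinite lifting produces a reverse convex constraint. Each realization is quasiconvex in $w$, but averaging does not preserve quasiconvexity. For real Gaussian channels the constraint set can indeed be nonconvex (Section 5.2). We show that it is always convex for the complex Gaussian channels used in communications. Our contributions are the following.

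- We prove that $(\mathbb E\|X\|^p)^{1/p}$ for $0<p<1$, and the geometric mean $\exp\mathbb E\log\|X\|$, are norms on jointly proper complex Gaussian vectors with arbitrary means. The range $p\ge 0$ is sharp (Theorem 1).
- We deduce that $\exp(C/2)$ is convex (Theorem 2). This gives an exact penalty weight that depends only on the leakage threshold (Theorem 3).
- We upgrade stationarity to global optimality when the users' channels are known, whatever the uncertainty about the eavesdroppers (Theorem 4). For noisy user channels we give an explicit additive guarantee (Theorem 5).

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $^*$ for the conjugate transpose, and $\langle x,y\rangle=\operatorname{Re}\operatorname{tr}(x^*y)$. Gradients refer to this real inner product. The vector $g\sim\mathcal{CN}(0,I)$ has density proportional to $e^{-\|g\|^2}$. Logarithms are natural, and $\Delta_m$ is the probability simplex.

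## 2 Related Works

### 2.1 Constrained Stochastic Optimization and Secure Beamforming

Stochastic successive convex approximation (Liu et al., 2019), on which the source builds, yields stationary points. Sheng et al. (2018) develop path-following methods for secure multi-user beamforming. Li and Petropulu (2010) study a single user with statistical eavesdropper information as a nonconvex problem. Li and Ma (2011) obtain globally optimal single-user designs for known or norm-bounded eavesdropper channels.

Convexity of $\{C\le C_{\rm th}\}$ is elementary in two cases: $H$ is deterministic, or $H$ is a single row with mean zero. In both, $C$ is an increasing function of one quadratic form. We know of no earlier convexity result for Rician or generally correlated multi-antenna eavesdroppers. Our treatment of the users' rates is the classical second-order cone reformulation (Bengtsson and Ottersten, 2001; Wiesel et al., 2006).

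### 2.2 Triangle Inequalities Below $p=1$

The closest mathematical result is due to Berck (2009), who extended a theorem of Busemann (1949). If $\xi$ is uniform on an origin-symmetric convex body, then $w\mapsto(\mathbb E|\langle\xi,w\rangle|^p)^{1/p}$ is a norm for nonzero $p>-1$. Ellmeyer and Hofstätter (2023) prove a complex version for circled bodies. Langharst (2026) obtains a related result for laws with a nonnegative, integrable, log-concave characteristic function. Normed subspaces of $L_p$ with $0\le p<1$ are studied by Kalton and Koldobsky (2004) and Kalton et al. (2007).

These convexity theorems concern scalar linear forms of symmetric random vectors. For a Gaussian law, the resulting norm is just a multiple of the standard deviation. Theorem 1 allows both a mean and vector values. Both are needed here, because the leakage is twice the logarithmic moment of the noncentered vector $(1,Hw)$.

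Two of our tools are borrowed. Lemma 2 is a variance bound of the type proved by Cacoullos (1982) and Klaassen (1985). Maximizing over a unitary orbit to pass from a subspace to the whole space follows von Neumann (1937) and Lewis (1996).

## 3 Preliminaries

**Secure Beamforming.** A transmitter chooses $W=[w_1,\dots,w_m]$ in $\mathcal X=\{W\in\mathbb C^{n_t\times m}:\|W\|^2\le P_{\max}\}$. User $i$ has channel $h_i\sim\mathcal{CN}(\hat h_i,\Sigma_i)$. Eavesdropper $j\in\{1,\dots,J\}$ has a proper Gaussian channel matrix
$$H_j=H_{j0}+\sum_l g_lH_{jl},$$
where the $H_{jl}$ are arbitrary deterministic matrices. This allows any mean, any correlation and any number of antennas. After normalizing the noise powers to one, the rates and leakages are
$$
R_i(W)=\mathbb E\log\Big(1+\frac{|h_i^*w_i|^2}{1+\sum_{l\ne i}|h_i^*w_l|^2}\Big),\qquad C_j(w)=\mathbb E\log(1+\|H_jw\|^2).
$$
They are continuously differentiable by dominated convergence. For a threshold $C_{\rm th}>0$, the problem is
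$$
\max\ (R_1,\dots,R_m)\quad\text{over}\quad \mathcal F=\{W\in\mathcal X: C_j(w_i)\le C_{\rm th}\ \ \forall i,j\}.\tag{1}
$$
Problem (17) of the source is the case of one single-antenna eavesdropper. We say that the users' channels are *known* if all $\Sigma_i=0$.

**Pareto Optimality.** A point of $\mathcal F$ is *weakly Pareto optimal* if no point of $\mathcal F$ improves every rate strictly. It is an *FJ point* if there are multipliers $\nu_i,\mu_{ij}\ge0$, not all zero, with $\mu_{ij}=0$ on inactive constraints and
$$
0\in-\sum_i\nu_i\nabla R_i(W)+\sum_{i,j}\mu_{ij}\nabla_W C_j(w_i)+N_{\mathcal X}(W),\tag{2}
$$
where $N_{\mathcal X}$ is the normal cone.

**Tchebycheff Scalarization.** For $\lambda\in\Delta_m$ and any reference point $z\in\mathbb R^m$, put
$$
\psi_\lambda(W)=\max_i\lambda_i(z_i-R_i(W)),\qquad
\Psi_{\lambda,\beta}(W)=\psi_\lambda(W)+\beta\max_{i,j}\,(C_j(w_i)-C_{\rm th})_+ .
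$$
Minimizing $\Psi_{\lambda,\beta}$ on $\mathcal X$ is the source's Problem (14) with its two slack variables eliminated. A point $\bar W\in\mathcal X$ is *stationary* if the directional derivative satisfies $\Psi_{\lambda,\beta}'(\bar W;W-\bar W)\ge0$ for all $W\in\mathcal X$.

## 4 Methodology

We first state the Gaussian inequality and then apply it to Problem (1). The proofs are in Appendix B.

### 4.1 A Minkowski Inequality for Complex Gaussian Vectors

For $a\in\mathbb C^n$ and $A\in\mathbb C^{n\times k}$, define
$$
\mathcal N_p(a,A)=\big(\mathbb E\|a+Ag\|^p\big)^{1/p}\quad(p\neq0),\qquad \mathcal N_0(a,A)=\exp\mathbb E\log\|a+Ag\|,
$$
with $\mathcal N_p(0,0)=0$.

**Theorem 1** (Gaussian Minkowski inequality)**.** *For all $p\ge0$ and all $n,k$, the function $\mathcal N_p$ is a norm on $\mathbb C^n\times\mathbb C^{n\times k}$. In particular, $X=a+Ag$ and $Y=b+Bg$ satisfy*
$$
e^{\mathbb E\log\|X+Y\|}\le e^{\mathbb E\log\|X\|}+e^{\mathbb E\log\|Y\|}.
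$$
*For every $p<0$, the triangle inequality fails already when $n=k=1$.*

The proof writes the second derivative of $\mathcal N_p$ as an integral over the tilted laws proportional to $e^{-u\|X\|^2}d\mathbb P$, which are again Gaussian. For real coefficients, a fourth-moment inequality bounds the integrand from below. What remains is a weighted Poincaré inequality in the single variable $u$. Unitary invariance then extends convexity to complex coefficients.

**Theorem 2** (Convexity of the leakage constraint)**.** *For each $j$, the function $\Phi_j=\exp(C_j/2)$ is convex on $\mathbb C^{n_t}$. Hence $\mathcal F$ is convex. Moreover,*
$$
\langle\nabla C_j(w),w\rangle\ge2\big(1-e^{-C_j(w)/2}\big).\tag{3}
$$

### 4.2 Exact Penalty and Global Optimality

**Theorem 3** (One penalty weight for all instances)**.** *Let*
$$
\beta>\beta_0:=\big(1-e^{-C_{\rm th}/2}\big)^{-1}.
$$
*For every $\lambda$, $z$, $P_{\max}$ and all channel laws in Section 3, every stationary point of $\Psi_{\lambda,\beta}$ lies in $\mathcal F$. Consequently, the global minimizers of $\Psi_{\lambda,\beta}$ on $\mathcal X$ are exactly those of $\psi_\lambda$ on $\mathcal F$.*

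**Theorem 4** (Global optimality)**.** *Suppose that the users' channels are known, and let $\beta>\beta_0$.*

*i) Every FJ point of Problem (1) at which all rates are positive is weakly Pareto optimal.*

*ii) Every stationary point of $\Psi_{\lambda,\beta}$ at which all rates are positive minimizes $\psi_\lambda$ globally on $\mathcal F$.*

*iii) Every local minimizer of $\Psi_{\lambda,\beta}$ on $\mathcal X$ minimizes $\psi_\lambda$ globally on $\mathcal F$.*

Positivity cannot be dropped in i). A zero rate has zero gradient, so any feasible point with a zero rate satisfies (2).

For noisy user channels, let $\hat R_i$ and $\hat\psi_\lambda$ be obtained by replacing each $h_i$ by $\hat h_i$. The leakage constraints are kept exactly. Put
$$I_i(W)=\Big(1+\sum_{l\ne i}|\hat h_i^*w_l|^2\Big)^{1/2},$$
which is convex. Multiplying a column of $W$ by a unit complex number changes no rate, leakage or power. Therefore, when all $\lambda_i>0$, we have $\min_{\mathcal F}\hat\psi_\lambda\le\tau$ if and only if the system
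$$
W\in\mathcal X,\qquad \Phi_j(w_i)\le e^{C_{\rm th}/2},\qquad \sqrt{e^{(z_i-\tau/\lambda_i)_+}-1}\;I_i(W)\le\operatorname{Re}(\hat h_i^*w_i)\qquad\forall i,j\tag{4}
$$
has a solution. By Theorem 2, every constraint in (4) is convex.

---

**Algorithm 1:** Global Tchebycheff solution by bisection

**Input:** Positive preference $\lambda$, reference point $z$, tolerance $\epsilon>0$.

1. Set $W=0$, $\tau_+=\max_i\lambda_iz_i$ and $\tau_-=\max_i\lambda_i\big(z_i-\log(1+P_{\max}\|\hat h_i\|^2)\big)$.
2. While $\tau_+-\tau_->\epsilon$, solve (4) at $\tau=(\tau_++\tau_-)/2$. If it has a solution, store it as $W$ and set $\tau_+=\tau$. Otherwise set $\tau_-=\tau$.

**Output:** $W\in\mathcal F$ with $\hat\psi_\lambda(W)\le\min_{\mathcal F}\hat\psi_\lambda+\epsilon$.

---

**Theorem 5** (Noisy user channels)**.** *Let $\eta=\log(1+P_{\max}\max_i\|\Sigma_i\|_{\rm op})$. Let all $\lambda_i>0$, and let $\hat W$ minimize $\hat\psi_\lambda$ on $\mathcal F$. Then*
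$$\psi_\lambda(\hat W)\le\min_{\mathcal F}\psi_\lambda+2\eta\max_i\lambda_i,$$
*and no $W\in\mathcal F$ has $R_i(W)>R_i(\hat W)+2\eta$ for every $i$.*

The loss does not depend on the eavesdroppers' channels or on the number of users.

## 5 Examples

The examples below are analytic. We ran no numerical experiments.

### 5.1 The Physical Layer Security Testbed

Appendix E.2 of the source uses unit noise powers, $P_{\max}=5$, $\Sigma_i=0.05^2I$ and a threshold of $0.4$ bit. Its feasible set is convex by Theorem 2. Theorem 3 gives
$$\beta_0=(1-2^{-0.2})^{-1}<7.73$$
for the entire preference sweep and every choice of ideal point. This value is the same in bits and nats, since both terms of $\Psi_{\lambda,\beta}$ scale together. In Theorem 5, $2\eta$ equals $2\log_2(1.0125)<0.036$ bit.

### 5.2 Necessity of the Hypotheses

**Proper Noise.** Let $\gamma$ be a real standard Gaussian variable and $H=(1,\gamma)$. Taylor expansion gives
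$$C(2,t)=\log5-\tfrac3{25}t^2+o(t^2).$$
Thus $C(2,\pm t)<C(2,0)$ for small $t\ne0$, and some sublevel set of $C$ is nonconvex.

**Known User Channels.** Take $m=J=1$, $n_t=2$, $h_1\sim\mathcal{CN}(0,I)$, $H^*\sim\mathcal{CN}(e_1,I)$ and large $P_{\max}$. The rate is a strictly increasing function of $\|w\|$. Define $t_1,t_2>0$ by $C(t_1e_1)=C(t_2e_2)=C_{\rm th}$. Since $|1+g_1|$ is stochastically strictly larger than $|g_1|$, we have $t_1<t_2$.

Both the rate and the leakage are invariant under coordinatewise phase changes, so their gradients at $t_1e_1$ are positive multiples of $e_1$. Hence $t_1e_1$ is an FJ point with positive rate, and $t_2e_2$ strictly dominates it.

Exact optimization with noisy users is also hard in general. Take one user with $\hat h_1=0$ and deterministic eavesdroppers $H_j=e_j^\top$ for $j\le n_t$. Problem (1) then maximizes $w^*\Sigma_1w$ over a polydisc. By convexity of this objective, it is the unit-modulus complex quadratic program, which is NP-hard (Zhang and Huang, 2006).

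## 6 Conclusions, Further Works, and Limitations

**Conclusions.** The geometric mean is a norm on jointly proper complex Gaussian vectors. As a result, expected leakage constraints define convex sets. With known user channels, the secure beamforming problem has no spurious local Tchebycheff solutions.

**Limitations and Future works.** With noisy user channels, our optimality guarantee is additive rather than exact. Our results describe stationary points and do not establish that the source's iterations converge to them. We do not know which non-Gaussian fading laws satisfy Theorem 1.

## References

Anonymous. Constrained stochastic multi-objective optimization. Manuscript.

M. Bengtsson and B. Ottersten. Optimal and suboptimal transmit beamforming. In *Handbook of Antennas in Wireless Communications*. CRC Press, 2001.

G. Berck. Convexity of $L_p$-intersection bodies. *Adv. Math.* 222, 2009.

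H. Busemann. A theorem on convex bodies of the Brunn–Minkowski type. *Proc. Natl. Acad. Sci. USA* 35, 1949.

T. Cacoullos. On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.* 10, 1982.

S. Ellmeyer and G. C. Hofstätter. Complex $L_p$-intersection bodies. arXiv:2304.00794, 2023.

N. J. Kalton and A. Koldobsky. Banach spaces embedding isometrically into $L_p$ when $0<p<1$. *Proc. Amer. Math. Soc.* 132, 2004.

N. J. Kalton, A. Koldobsky, V. Yaskin and M. Yaskina. The geometry of $L_0$. *Canad. J. Math.* 59, 2007.

C. A. J. Klaassen. On an inequality of Chernoff. *Ann. Probab.* 13, 1985.

D. Langharst. Convexity of radial mean bodies via an extension of Ball's bodies. arXiv:2603.14134, 2026.

A. S. Lewis. Group invariance and convex matrix analysis. *SIAM J. Matrix Anal. Appl.* 17, 1996.

J. Li and A. P. Petropulu. On ergodic secrecy capacity for Gaussian MISO wiretap channels. arXiv:1003.2372, 2010.

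Q. Li and W.-K. Ma. Optimal and robust transmit designs for MISO channel secrecy by semidefinite programming. *IEEE Trans. Signal Process.* 59, 2011.

A. Liu, V. K. N. Lau and B. Kananian. Stochastic successive convex approximation for non-convex constrained stochastic optimization. *IEEE Trans. Signal Process.* 67, 2019.

Z. Sheng, H. D. Tuan, T. Q. Duong and H. V. Poor. Beamforming optimization for physical layer security in MISO wireless networks. *IEEE Trans. Signal Process.* 66, 2018.

J. von Neumann. Some matrix-inequalities and metrization of matric-space. *Tomsk Univ. Rev.* 1, 1937.

A. Wiesel, Y. C. Eldar and S. Shamai. Linear precoding via conic optimization for fixed MIMO receivers. *IEEE Trans. Signal Process.* 54, 2006.

S. Zhang and Y. Huang. Complex quadratic optimization and semidefinite programming. *SIAM J. Optim.* 16, 2006.

# Appendix

Section A proves three lemmas, and Section B uses them to prove the theorems.

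## A Important Lemmas

**Lemma 1** (Fourth-moment inequality)**.** *Let $X=x+Ag$ and $Y=y+Bg$, where $x,y,A,B$ are real and $g\sim\mathcal{CN}(0,I)$. Then*
$$
\mathcal D(X,Y):=\mathbb E\big[\|X\|^2\|Y\|^2\big]-2\operatorname{Var}\langle X,Y\rangle\ge0 .
$$
*If $\operatorname{rank}A\ge2$, then $\mathcal D(X,X)>0$.*

*Proof.* Put $S=AA^\top$, $T=BB^\top$ and $K=BA^\top$. For real vectors $c,d$ and real symmetric matrices $M,M'$, we have
$$
\operatorname{Cov}(\operatorname{Re}c^\top g,\operatorname{Re}d^\top g)=\tfrac12c^\top d,\qquad \operatorname{Cov}(g^*Mg,g^*M'g)=\operatorname{tr}MM',
$$
and linear and quadratic terms are uncorrelated. Apply these identities to
$$
\langle X,Y\rangle=x^\top y+\operatorname{Re}\,(B^\top x+A^\top y)^\top g+\tfrac12g^*(A^\top B+B^\top A)g
$$
and to the same expansions of $\|X\|^2$ and $\|Y\|^2$. This gives
$$
\begin{aligned}
2\operatorname{Var}\langle X,Y\rangle&=x^\top Tx+y^\top Sy+2x^\top Ky+\operatorname{tr}ST+\operatorname{tr}K^2,\\
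\mathbb E\big[\|X\|^2\|Y\|^2\big]&=(\|x\|^2+\operatorname{tr}S)(\|y\|^2+\operatorname{tr}T)+2y^\top Kx+\|K\|^2 .
\end{aligned}
$$
With $Z=K-K^\top+yx^\top-xy^\top$, direct expansion gives
$$
\tfrac12\|Z\|^2=\|K\|^2-\operatorname{tr}K^2+2y^\top Kx-2x^\top Ky+\|x\|^2\|y\|^2-(x^\top y)^2 .
$$
Hence
$$
\begin{aligned}
\mathcal D(X,Y)={}&(x^\top y)^2+\tfrac12\|Z\|^2+(\|x\|^2\operatorname{tr}T-x^\top Tx)\\
&+(\|y\|^2\operatorname{tr}S-y^\top Sy)+(\operatorname{tr}S\operatorname{tr}T-\operatorname{tr}ST).
\end{aligned}
$$
All five terms are nonnegative because $S,T\succeq0$. For $Y=X$, the last term is $(\operatorname{tr}S)^2-\operatorname{tr}S^2$, which is positive when $\operatorname{rank}S\ge2$. ∎

**Lemma 2** (Weighted Poincaré inequality)**.** *Let $\pi$ be a probability measure on $(0,\infty)$ with a density. Let $\varphi\in L^1(\pi)$ be continuously differentiable, with $\varphi'>0$ and $\int\varphi\,d\pi=0$. Then every continuously differentiable $s\in L^2(\pi)$ satisfies*
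$$
\operatorname{Var}_\pi s\le\int_0^\infty\frac{s'(t)^2}{\varphi'(t)}\Big(\int_t^\infty\varphi\,d\pi\Big)dt .
$$

*Proof.* For $u<v$, the Cauchy–Schwarz inequality gives
$$(s(v)-s(u))^2\le(\varphi(v)-\varphi(u))\int_u^v\frac{s'(t)^2}{\varphi'(t)}\,dt.$$
Integrate over $\{u<v\}$ against $\pi\otimes\pi$. The left side becomes $\operatorname{Var}_\pi s$. On the right, use Tonelli's theorem and the identity
$$
\iint_{u<t<v}(\varphi(v)-\varphi(u))\,d\pi(u)\,d\pi(v)=\int_t^\infty\varphi\,d\pi,
$$
which follows from $\int\varphi\,d\pi=0$. ∎

When the users' channels are known, call $W$ *normalized* if every $h_i^*w_i$ is real and nonnegative.

**Lemma 3** (Rates along segments)**.** *Suppose that the users' channels are known. Let $\bar W$ and $W$ be normalized, with $R_i(W)>R_i(\bar W)$, and put $W_\theta=\bar W+\theta(W-\bar W)$. Then $R_i(W_\theta)>R_i(\bar W)$ for $0<\theta\le1$. If also $R_i(\bar W)>0$, then $\langle\nabla R_i(\bar W),W-\bar W\rangle>0$.*

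*Proof.* On normalized points, $R_i=\log(1+t_i^2)$ with $t_i(W)=h_i^*w_i/I_i(W)\ge0$. Put $\bar t=t_i(\bar W)$. The function $\operatorname{Re}(h_i^*w_i)-\bar tI_i(W)$ is concave, vanishes at $\bar W$, and has some value $\delta>0$ at $W$. Thus
$$t_i(W_\theta)-\bar t\ge\theta\delta/I_i(W_\theta).$$
Both claims follow, because $\log(1+t^2)$ increases strictly on $[0,\infty)$ and has positive derivative for $t>0$. ∎

## B Detailed Proofs

### B.1 Proof of Theorem 1

Absolute homogeneity is clear. If $(a,A)\ne0$, some coordinate of $a+Ag$ is a nonzero constant or has a bounded density on $\mathbb C$. Hence $\mathcal N_p\ge\mathcal N_0>0$ for $p\geq 0$. It remains to prove convexity. The case $p\ge1$ is classical, and $\mathcal N_p\to\mathcal N_0$ pointwise as $p\downarrow0$. We therefore fix $0<p<1$ and put $\alpha=1-p/2$.

**1. Real Coefficients**

**1.1. Second derivative.** Let $a,b,A,B$ be real. For $\varepsilon>0$ and an independent $g'\sim\mathcal{CN}(0,I_2)$, put
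$$X=(a+Ag,\ \varepsilon g'),\qquad Y=(b+Bg,\ 0),\qquad G(t)=\mathbb E\|X+tY\|^p.$$
We show that $(G^{1/p})''(0)\ge0$. Since the base point and direction are arbitrary, letting $\varepsilon\downarrow0$ then proves that $\mathcal N_p$ is convex on real pairs.

We have $\|X+tY\|^{p-2}\le\|\varepsilon g'\|^{p-2}$, which is integrable and independent of $Y$. Thus $G$ is $C^2$ and can be differentiated under the expectation. With $Q=\langle X,Y\rangle$, the values at $t=0$ are
$$
G'/p=\mathbb E\big[\|X\|^{p-2}Q\big],\qquad G''/p=\mathbb E\big[\|X\|^{p-2}\|Y\|^2-2\alpha\|X\|^{p-4}Q^2\big].
$$
Also $(G^{1/p})''=G^{1/p-1}\mathcal T$, where
$$
\mathcal T=G''/p+(1-p)(G'/p)^2/G.\tag{5}
$$

**1.2. Gaussian tilting.** For $u\ge0$, put $L(u)=\mathbb Ee^{-u\|X\|^2}$ and $\mathbb E_u[\,\cdot\,]=\mathbb E[\,\cdot\,e^{-u\|X\|^2}]/L(u)$. Write $X=\tilde a+\tilde A\tilde g$ with $\tilde g=(g,g')$, so that $\operatorname{rank}\tilde A\ge2$. Completing the square shows that, under $\mathbb E_u$,
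$$
\tilde g\sim\mathcal{CN}(-uM_u\tilde A^\top\tilde a,\ M_u),\qquad M_u=(I+u\tilde A^\top\tilde A)^{-1}.
$$
This mean and covariance are real. They are bounded in $u$, as a singular value decomposition of $\tilde A$ shows. Moreover, $L(u)\le\det M_u=O(u^{-2})$.

Define the smooth functions
$$
r=\mathbb E_u\|X\|^2>0,\qquad q=\mathbb E_uQ,\qquad v=\mathbb E_u\|Y\|^2,\qquad s=q/r,\qquad f=rs^2 .
$$
By the Cauchy–Schwarz inequality, $0\le f\le v$, and $v$ is bounded. From now on, primes on these functions denote derivatives in $u$. We have
$$L'=-rL,\qquad r'=-\operatorname{Var}_u\|X\|^2,\qquad q'=-\operatorname{Cov}_u(Q,\|X\|^2).$$

Let $\mathcal D_u$ be the functional of Lemma 1 under $\mathbb E_u$. That lemma applies to $(X,Y-tX)$ for every real $t$. Expanding gives
$$
0\le\mathcal D_u(X,Y-tX)=\mathcal D_u(X,Y)-2t(rq+q')+t^2\kappa,
$$
where $\kappa:=r^2+r'=\mathcal D_u(X,X)>0$. Minimize over $t$ and substitute $rq+q'=\kappa s+rs'$. We obtain
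$$
\mathcal D_u(X,Y)-2q^2\ \ge\ \frac{(\kappa s+rs')^2}{\kappa}-2r^2s^2\ =\ f'-rf+\frac{r^2s'^2}{\kappa}.\tag{6}
$$

**1.3. Integration over the tilt.** Put
$$\rho(u)=u^\alpha L(u)/\Gamma(\alpha),\qquad d\omega=\rho(u)\,du/u.$$
The Gamma integrals
$$
\|x\|^{p-2}=\frac1{\Gamma(\alpha)}\int_0^\infty u^{\alpha-1}e^{-u\|x\|^2}du,\qquad
\alpha\|x\|^{p-4}=\frac1{\Gamma(\alpha)}\int_0^\infty u^{\alpha}e^{-u\|x\|^2}du
$$
give
$$
G=\int r\,d\omega,\qquad G'/p=\int q\,d\omega,\qquad G''/p=\int\big(v-2u\,\mathbb E_uQ^2\big)d\omega,
$$
and also
$$\alpha\int v\,d\omega=\int u\,\mathbb E_u\big[\|X\|^2\|Y\|^2\big]d\omega.$$
These integrals converge absolutely, since $Q^2\le\|X\|^2\|Y\|^2$ and $\mathbb E[\|X\|^{p-2}\|Y\|^2]<\infty$. Writing $v=(1-\alpha)v+\alpha v$ and $\mathbb E_uQ^2=\operatorname{Var}_uQ+q^2$, we get
$$
G''/p=(1-\alpha)\int v\,d\omega+\int_0^\infty\rho\,\big(\mathcal D_u(X,Y)-2q^2\big)du.\tag{7}
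$$

We have $(\rho f)'=\rho(f'-rf)+\alpha\rho f/u$, and $\rho f$ vanishes at $0$ and at $\infty$. Hence, as an improper integral,
$$\int_0^\infty\rho(f'-rf)\,du=-\alpha\int f\,d\omega.$$
Insert (6) and $v\ge f$ into (7), and use $1-2\alpha=p-1$:
$$
G''/p\ge\int_0^\infty\frac{\rho r^2s'^2}{\kappa}du-(1-p)\int f\,d\omega .
$$
Let $d\pi=r\,d\omega/G$, which is a probability measure. Then $\int f\,d\omega=G\,\mathbb E_\pi s^2<\infty$ and $G'/p=G\,\mathbb E_\pi s$. Thus (5) yields
$$
\mathcal T\ge\int_0^\infty\frac{\rho r^2s'^2}{\kappa}du-(1-p)\,G\operatorname{Var}_\pi s.\tag{8}
$$

**1.4. The Poincaré step.** Take $\varphi(u)=u-\alpha/r(u)$. Since $r'\le0$ and $\alpha\le1$,
$$
\varphi'=1+\alpha r'/r^2\ge\kappa/r^2>0 .
$$
The function $\varphi$ lies in $L^1(\pi)$, because $\int ur\,d\omega=\alpha\int d\omega=\alpha\mathbb E\|X\|^{p-2}<\infty$. Direct differentiation gives $G\varphi\,d\pi=-\rho'\,du$. Therefore
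$$\int\varphi\,d\pi=0,\qquad G\int_t^\infty\varphi\,d\pi=\rho(t).$$
Lemma 2 now gives
$$
G\operatorname{Var}_\pi s\le\int_0^\infty\frac{\rho s'^2}{\varphi'}du\le\int_0^\infty\frac{\rho r^2s'^2}{\kappa}du .
$$
By (8), $\mathcal T\ge pG\operatorname{Var}_\pi s\ge0$. Thus $\mathcal N_p$ is a norm on real pairs.

**2. Complex Coefficients**

By padding with zeros, assume $k=n$. The function $\mathcal N_p$ is invariant under the compact group $\mathcal G$ of maps $(a,A)\mapsto(Ua,UAV)$ with $U,V$ unitary. Every orbit contains a real pair. To see this, make $A$ real and diagonal by a singular value decomposition. Then apply $(a,A)\mapsto(Da,DAD^*)$ with a diagonal unitary $D$ that makes $a$ real.

Let $\mathcal K$ be the set of real pairs $\ell$ such that $\langle\ell,\xi\rangle\le\mathcal N_p(\xi)$ for all real pairs $\xi$. By Part 1, $\mathcal K$ is a convex body with nonempty interior, and $\mathcal N_p(\xi)=\max_{\ell\in\mathcal K}\langle\ell,\xi\rangle$ for real $\xi$. For complex $\xi$, put
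$$
\mathcal M(\xi)=\max_{\ell\in\mathcal K,\ \sigma\in\mathcal G}\langle\ell,\sigma\xi\rangle .
$$
This function is convex. Choosing $\sigma$ with $\sigma\xi$ real shows that $\mathcal M\ge\mathcal N_p$. It remains to prove $\langle\ell,\sigma\xi\rangle\le\mathcal N_p(\xi)$ for all $\ell\in\mathcal K$ and $\sigma\in\mathcal G$.

It suffices to treat a dense set of $\ell\in\mathcal K$. The set $\mathcal K$ is invariant under the real orthogonal elements of $\mathcal G$. By a real singular value decomposition, we may therefore assume that $\ell=(b,B)$, where $b$ has no zero entry and $B=\operatorname{diag}(d_1,\dots,d_n)$ has distinct positive entries.

Let $(a,A)$ maximize $\langle\ell,\cdot\rangle$ on the orbit of $\xi$. Differentiating along left and right unitary rotations gives
$$
\operatorname{Re}\operatorname{tr}\big[\Omega(ab^\top+AB)\big]=0,\qquad \operatorname{Re}\operatorname{tr}[\Omega BA]=0
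$$
for every skew-Hermitian $\Omega$. Hence $ab^\top+AB$ and $BA$ are Hermitian. Put $c=\operatorname{Im}a$ and $E=\operatorname{Im}A$, taken entrywise. Then $cb^\top+EB$ and $BE$ are antisymmetric.

The diagonal of $BE$ gives $E_{ii}=0$. The diagonal of $cb^\top+EB$ then gives $c_ib_i=0$, so $c=0$. For $i\ne j$ we are left with
$$
d_iE_{ij}+d_jE_{ji}=0,\qquad d_jE_{ij}+d_iE_{ji}=0 .
$$
Since $d_i^2\ne d_j^2$, we get $E=0$. The maximizer is therefore real, and
$$\langle\ell,\sigma\xi\rangle\le\langle\ell,(a,A)\rangle\le\mathcal N_p(a,A)=\mathcal N_p(\xi).$$
Thus $\mathcal N_p=\mathcal M$ is convex.

**3. Negative Exponents**

Let $p<0$ and $n=k=1$. By Parseval's identity, the mean of $|1+\zeta|^p$ on the circle $|\zeta|=\varrho<1$ is
$$\sum_{l\ge0}\binom{p/2}{l}^2\varrho^{2l}\ge1+\frac{p^2\varrho^2}{4}.$$
Restricting the expectation to $\{t|g|<1\}$ gives $\mathbb E|1+tg|^p\ge1+p^2t^2/4-o(t^2)$ as $t\downarrow0$. Hence $\mathcal N_p(1,t)=\mathcal N_p(1,-t)<1$ for small $t>0$, whereas $\mathcal N_p(2,0)=2$. ∎

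### B.2 Proof of Theorem 2

The vector $(1,H_jw)$ has the form $a(w)+A(w)g$, with $a$ and $A$ affine in $w$. Hence $\Phi_j(w)=\mathcal N_0(a(w),A(w))$ is convex by Theorem 1. The set $\mathcal F$ is the intersection of a ball with sublevel sets of convex functions.

Finally, $\nabla\Phi_j=\Phi_j\nabla C_j/2$. Convexity gives
$$1=\Phi_j(0)\ge\Phi_j(w)-\tfrac12\Phi_j(w)\langle\nabla C_j(w),w\rangle,$$
which is (3). ∎

### B.3 Proof of Theorem 3

Let $\bar W\in\mathcal X\setminus\mathcal F$. The direction $-\bar W$ is admissible because $0\in\mathcal X$.

For a channel realization with signal power $x$ and interference power $y$, the rate at $t\bar W$ is $\log(1+t^2(x+y))-\log(1+t^2y)$. Its derivative at $t=1$ is at most $2$. Thus $\psi_\lambda'(\bar W;-\bar W)\le2$.

Every pair $(i,j)$ attaining the maximum in the penalty has $C_j(\bar w_i)>C_{\rm th}$. By (3),
$$
\Psi_{\lambda,\beta}'(\bar W;-\bar W)\le2-2\beta\big(1-e^{-C_{\rm th}/2}\big)<0 .
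$$
So $\bar W$ is not stationary. Global minimizers of $\Psi_{\lambda,\beta}$ exist by compactness and are stationary, hence feasible. Since $\Psi_{\lambda,\beta}=\psi_\lambda$ on $\mathcal F$, the two sets of minimizers coincide. ∎

### B.4 Proof of Theorem 4

Columnwise phase changes are isometries preserving $\mathcal X$, the rates and the leakages. We may therefore normalize the given point $\bar W$ and each competitor $W$ separately. Put $D=W-\bar W$. If the constraint $(i,j)$ is active at $\bar W$, convexity of $\Phi_j$ gives
$$
\tfrac12e^{C_{\rm th}/2}\langle\nabla C_j(\bar w_i),w_i-\bar w_i\rangle\le\Phi_j(w_i)-e^{C_{\rm th}/2}.\tag{9}
$$

**i) FJ points.** Suppose that $W\in\mathcal F$ improves every rate strictly. After replacing $W$ by $(1-\theta)W$ for small $\theta>0$, it still does. It also satisfies all leakage constraints strictly, because $\Phi_j$ is convex and $\Phi_j(0)=1<e^{C_{\rm th}/2}$.

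By Lemma 3, $\langle\nabla R_i(\bar W),D\rangle>0$ for every $i$. By (9), every active constraint has a strictly negative derivative along $D$. Every element of $N_{\mathcal X}(\bar W)$ has a nonpositive inner product with $D$. Since some multiplier is positive, pairing (2) with $D$ gives $0<0$, a contradiction.

**ii) Stationary points.** By Theorem 3, $\bar W\in\mathcal F$. Suppose that $W\in\mathcal F$ has $\psi_\lambda(W)<\psi_\lambda(\bar W)$. Each index $i$ attaining the maximum in $\psi_\lambda(\bar W)$ then has $\lambda_i>0$ and $R_i(W)>R_i(\bar W)$. Lemma 3 gives $\psi_\lambda'(\bar W;D)<0$. The segment from $\bar W$ to $W$ lies in $\mathcal F$, so the penalty vanishes on it. This contradicts stationarity.

**iii) Local minimizers.** A local minimizer is stationary, hence feasible. Suppose that a better point $W\in\mathcal F$ exists, as in ii). By the first claim of Lemma 3, every maximal term of $\psi_\lambda(\bar W)$ is strictly smaller at $\bar W+\theta D$ for $0<\theta\le1$. The other terms stay below $\psi_\lambda(\bar W)$ for small $\theta$. The penalty again vanishes on the segment, which contradicts local minimality. ∎

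### B.5 Proof of Theorem 5

Let $M$ be a matrix with $n_t$ rows and $\|M\|^2\le P_{\max}$. Theorem 1 gives
$$\mathcal N_0(a,0)\le\tfrac12\mathcal N_0(a,A)+\tfrac12\mathcal N_0(a,-A)=\mathcal N_0(a,A).$$
Apply this to the vector $(1,M^*h_i)$ for a lower bound, and use Jensen's inequality for an upper bound:
$$
\log(1+\|M^*\hat h_i\|^2)\le\mathbb E\log(1+\|M^*h_i\|^2)\le\log\big(1+\|M^*\hat h_i\|^2+P_{\max}\|\Sigma_i\|_{\rm op}\big).
$$
The middle term therefore exceeds the left term by an amount in $[0,\eta]$.

The rate $R_i$ is the difference of two such expectations, one for $M=W$ and one for $W$ with its $i$-th column removed. Hence $|R_i-\hat R_i|\le\eta$ on $\mathcal X$, and $|\psi_\lambda-\hat\psi_\lambda|\le\eta\max_i\lambda_i$. This proves the first claim.

If $W\in\mathcal F$ had $R_i(W)>R_i(\hat W)+2\eta$ for all $i$, then $\hat R_i(W)>\hat R_i(\hat W)$ for all $i$. Since all $\lambda_i>0$, this would contradict the minimality of $\hat W$. ∎
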